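# Finding Identifiers in the Guarded Two-Variable Fragment with Counting and Path-Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is undecidable whether a theory in the guarded two-variable fragment with counting entails, for a given class, some key made of paths ending in designated visible attributes. If no two elements may be attribute values of each other, the problem is decidable, even with a database and unary and binary path-functional dependencies. It is then Ackermann-hard, and Ackermann-complete when the dependencies are unary. These results hold over both finite and arbitrary models.

## 1. Introduction

An information system must be able to tell its users which object it is talking about, and it has only printable values with which to do so. Suppose that a room is determined by its number and its building, and a building by its name:
$$\mathrm{PFD}[\mathrm{number},\ \mathrm{building}],\qquad \mathrm{PFD}[\mathrm{name}].$$
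A building cannot be printed, but the paths *number* and *building name* end in printable values, and together they identify a room. Suppose, on the other hand, that all we know about folders is
$$\mathrm{PFD}[\mathrm{name},\ \mathrm{parent}].$$
Then no list of printable paths will do, since two folders may have namesakes as ancestors at every height. We say that rooms have an *identifier*, and that folders have none.

Such path-functional dependencies go back to Weddell [17]. Kourtis and Pratt-Hartmann [10] combined them with a database and with $\mathcal{GC}^2$, the guarded two-variable fragment with counting. They proved satisfiability and finite satisfiability for the resulting logic, $\mathcal{GC}^2\mathcal{DK}$, to be ExpTime-complete. Their theorem allows one to test any *proposed* identifier. We ask whether one can tell if there is an identifier at all.

The underlying notions come from object-oriented databases. Schewe and Thalheim [13] studied the identifiability of objects by values under uniqueness constraints, and agreement on all printable paths is known as *deep equality* [1]. In description logic, work on identification constraints [3] and referring expression types [2, 5] deals with keys or descriptions supplied in the input. Toman and Weddell [16] showed that inverse attributes make implication of general, non-key dependencies undecidable. Our difficulty is different: each candidate can be tested, but neither the number nor the length of its paths is bounded. We know of no earlier treatment of the existence problem for a logic of this kind.

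The answer depends on how attributes may overlap. We prove the following, for finite as well as arbitrary models.

- In general, the existence of an identifier is undecidable, even without a database or dependencies (Theorem 7.4).
- Call a theory *one-way* if it forbids $g(f(x))=x$ for all attributes $f,g$. Longer cycles, and counting along converses of attributes, remain available. For one-way $\mathcal{GC}^2\mathcal{DK}$-theories the problem is decidable (Theorem 6.1) and Ackermann-hard. It is Ackermann-complete if the dependencies are unary (Theorems 6.2 and 7.2).
- If a one-way theory also forbids $f(x)=g(x)$ for distinct $f,g$, the problem is elementary (Theorem 6.3).

We do not determine the exact complexity for one-way theories with binary dependencies.

Our strategy is to follow two indistinguishable objects along all paths at once. If two attributes coincide at one object but not at the other, we obtain three indistinguishable objects, and so on without bound. Section 3 gives conditions under which the resulting configurations extend to models. Section 4 records a set of indistinguishable objects as a *table*, and reduces the problem to a greatest fixed point on sets of tables. Section 5 shows that this fixed point has a finite, verifiable description, and Section 6 derives the upper bounds. Section 7 obtains the lower bounds by using sets of indistinguishable objects as counters.

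## 2. Preliminaries

### 2.1. The logics $\mathcal{GC}^2$ and $\mathcal{GC}^2\mathcal{DK}$

Formulas of $\mathcal{GC}^2$ use the variables $x,y$, unary and binary predicates, and equality. They are built with Boolean connectives, ordinary quantifiers applied to formulas with at most one free variable, and counting quantifiers guarded by an atom containing both variables. A *database* is a finite set of ground literals. Distinct constants denote distinct elements.

As in [10], attributes form a finite set $F$ of binary *key predicates*, interpreted as total irreflexive functions. For $w\in F^*$, we write $a\cdot w$ for the result of applying the letters of $w$ to $a$, from left to right. If $\psi(x)$ is in $\mathcal{GC}^2$, then $\psi(x\cdot f)$, $x\cdot f=x\cdot g$ and $x\cdot fg=x$ are expressed in $\mathcal{GC}^2$ by
$$\exists y(f(x,y)\wedge\psi(y)),\qquad \exists y(f(x,y)\wedge g(x,y)),\qquad \exists y(f(x,y)\wedge g(y,x)).$$

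The dependency $\mathrm{PFD}[u,v]$ says that $a\cdot u=b\cdot u$ and $a\cdot v=b\cdot v$ together imply $a=b$. Unary dependencies are the case $u=v$. We take $u$ and $v$ to be non-empty, as the dependency is otherwise trivial. A $\mathcal{GC}^2\mathcal{DK}$-*theory* is a conjunction $\varphi\wedge\Delta\wedge K$ of a $\mathcal{GC}^2$-sentence, a database and a finite set of dependencies.

**Theorem 2.1** ([10]). *Satisfiability and finite satisfiability of $\mathcal{GC}^2\mathcal{DK}$-theories are decidable in exponential time.*

### 2.2. Identifiers

A *schema* consists of a theory $\varphi\wedge\Delta\wedge K$, a unary predicate $C$, and a set $V\subseteq F$ of *visible* predicates. A word is *visible* if its last letter is. An *identifier* is a finite set $U$ of visible words such that, in every model, any $a,b\in C$ with $a\cdot w=b\cdot w$ for all $w\in U$ are equal. The *identifiability problem* asks whether a schema has an identifier. The *finite identifiability problem* asks the same over finite models.

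The two problems differ. If $F=V=\{p\}$, then $\forall x\exists y\,p(y,x)$ has an identifier over finite models only. Our proofs nevertheless treat them together: unless we say otherwise, "model" may be read throughout either as "arbitrary model" or as "finite model".

A schema is *one-way* if $\varphi$ has the conjuncts $\forall x\,(x\cdot fg\ne x)$ for all $f,g\in F$. It is *simple* if $\varphi$ has, in addition, the conjuncts $\forall x\,(x\cdot f\neq x\cdot g)$ for all distinct $f,g\in F$.

Write $a\approx_n b$ if $a$ and $b$ agree on all visible words of length at most $n$, and $a\approx b$ if this holds for every $n$. Note that $a\approx b$ implies $a\cdot f\approx b\cdot f$. An *$n$-confusion* is a model with distinct $a,b\in C$ such that $a\approx_n b$.

**Lemma 2.2.**

1. *A schema has an identifier if and only if, for some $n$, it has no $n$-confusion.*
2. *The existence of an $n$-confusion is decidable in time elementary in $n$ and the size of the schema.*
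3. *If there is no identifier, some possibly infinite model has distinct $a,b\in C$ with $a\approx b$.*

*Proof.* For (1), an identifier remains one when visible words are added. For (2), try every way of naming the elements $a\cdot w$ and $b\cdot w$, for $|w|\le n$, by old or new constants, so that $a,b$ get different names and the required endpoints get equal names. Add the corresponding atoms, with $C(a)$ and $C(b)$, to $\Delta$, and apply Theorem 2.1. Part (3) follows from (1) by compactness. ∎

From here to the end of Section 6, we fix a one-way schema. Let $\ell\ge1$ bound the lengths of the words in $K$.

### 2.3. Dependencies and clashes

Consider $\mathrm{PFD}[u,v]\in K$, and let $\mu=\min(|u|,|v|)$. Write $u_i$ for the $i$th letter of $u$, and $u_{\le i}$, $u_{>i}$ for the corresponding prefix and suffix. For $0\le i<\mu$, put $E_i(x,y):=u_{i+1}(x,y)\wedge v_{i+1}(x,y)$, and define the $\mathcal{GC}^2$-formulas
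$$\begin{aligned}
Q_0(x)&:=\top, & Q_{i+1}(x)&:=\exists y\,(E_i(y,x)\wedge Q_i(y)),\\
R_\mu(x)&:=Q_\mu(x), & R_i(x)&:=Q_i(x)\vee\exists y\,(E_i(x,y)\wedge R_{i+1}(y)),\\
&& Y_i(x)&:=Q_i(x)\wedge\neg\exists y\,E_i(x,y).
\end{aligned}$$
Thus $Q_i(x)$ says that the $u$-walk and the $v$-walk from some element run together for $i$ steps and arrive at $x$. The formula $Y_i(x)$ adds that they then fork. The $Q_i$ adapt the predicates used for unary dependencies in [10].

A *clash* for this dependency consists of distinct pairs $(x,i)$ and $(y,j)$, with $i\le j$, such that
$$Y_i(x),\qquad R_j(y),\qquad x\cdot u_{>i}=y\cdot u_{>j},\qquad x\cdot v_{>i}=y\cdot v_{>j}.$$
All these definitions are symmetric in $u$ and $v$.

**Lemma 2.3.** *No model contains a clash.*

*Proof.* Suppose otherwise. Since $R_j(y)$ holds, the two walks can be continued together from $y$ to an element $y'$ satisfying $Q_{j'}$, for some $j'\ge j$. Let $a$ and $b$ be starting points witnessing $Q_i(x)$ and $Q_{j'}(y')$. They agree on $u$ and on $v$, so $a=b$. The walks from $a$ fork after $i$ steps, while those from $b$ run together for $j'$ steps. Hence $j'\le i$. So $i=j=j'$ and $x=y$, a contradiction. ∎

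### 2.4. Graphs of structures

Collect all atoms in one variable, together with all subformulas having at most one free variable of $\varphi$ and of the $Q_i,R_i,Y_i$ for the dependencies in $K$. The *type* of an element records which of these it satisfies.

Distinct elements $a,b$ are *adjacent* if some binary predicate relates them in either direction. Their *link* consists of the type of $a$, the binary atoms holding between $a$ and $b$, and the type of $b$. Reversing the pair turns a link $\lambda$ into $\lambda^{-1}$. A structure thus yields a graph labelled by types and links. Conversely, any graph coherently labelled in this way defines an interpretation of the predicates.

Let $N\ge2$ exceed every counting subscript in $\varphi$. The *star* $s$ of a vertex consists of its type and, for each link $\lambda$, a count $s(\lambda)\in\{0,\dots,N,\infty\}$ of its neighbours with that link. Here $\infty$ means "more than $N$". The sentence $\varphi$ cannot tell $N$ from $\infty$. We keep them apart because a vertex with count $\infty$ has a neighbour to spare.

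**Lemma 2.4.** *Let $\mathfrak A$ be a model, and $\mathfrak B$ a labelled graph in which the same types occur. Suppose every vertex of $\mathfrak B$ has the star of some element of $\mathfrak A$, up to identifying $N$ with $\infty$. Then the labels of $\mathfrak B$ are its true types, the key predicates are total irreflexive functions, and $\mathfrak B\models\varphi$.*

*Proof.* Use induction on the collected formulas. The truth of an unguarded quantification depends only on which types occur. The body of a guarded quantification is a Boolean combination of atoms and formulas with at most one free variable. Its number of witnesses is therefore determined, up to $N$, by the star. As $N\ge 2$, stars also determine totality, functionality and irreflexivity. ∎

A set $\Sigma$ of stars is *realizable* if it is exactly the set of stars of some model. That a structure has exactly the stars in $\Sigma$ is expressed by a $\mathcal{GC}^2$-sentence of elementary size. So Theorem 2.1 lets us list the realizable sets in elementary time. We fix one such $\Sigma$. For $s\in\Sigma$ and $f\in F$, let $\lambda_f(s)$ be the unique link that contains $f(x,y)$ and has non-zero count in $s$.

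## 3. Obtaining a Model from a Skeleton

A *skeleton of depth $n$* is a finite set $H$ divided into levels $0,\dots,n$. Each element $x$ carries a star $\mathrm{st}(x)\in\Sigma$, and each $f\in F$ maps every level but the last into the next. The elements of level $0$ are called *roots*, and every element must have the form $z\cdot w$ for a root $z$. We say that $x$ *sends* $\lambda_f(\mathrm{st}(x))$ to $x\cdot f$. We require the following, wherever the terms are defined.

- **(S1)** The link $\lambda_f(\mathrm{st}(x))$ ends in the type of $x\cdot f$. Moreover, $x\cdot f=x\cdot g$ if and only if $\lambda_f(\mathrm{st}(x))=\lambda_g(\mathrm{st}(x))$.
- **(S2)** At most $\mathrm{st}(y)(\lambda^{-1})$ elements send $\lambda$ to $y$.
- **(S3)** There is no clash, where $Y_i$ and $R_j$ are read from the stars.

The next proof uses copying, edge switching and the removal of short cycles, in the manner of [12, 10].

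**Lemma 3.1.** *Let $H$ be a skeleton of depth $n+\ell$, and let $H'$ consist of its levels $0,\dots,n$. There is a model containing $H'$ in which the elements of $H'$ have their prescribed types, and the functions agree with those of $H$ on levels $0,\dots,n-1$.*

*Proof.* Let $\mathfrak A$ be a model realizing $\Sigma$. Its graph has a covering $\mathfrak A'$ of girth greater than $4\ell+2$, which is finite if $\mathfrak A$ is. (Take the covering derived from the free group on the edges or, in the finite case, from a finite quotient in which no non-empty reduced word of length at most $4\ell+2$ vanishes.) Pulling back the labels preserves stars.

**Step 1** (Switching edges). For each $x\in H'$, take a separate copy of $\mathfrak A'$, and identify $x$ with a vertex of star $\mathrm{st}(x)$. Call this vertex the *centre* of the copy.

Suppose $x$ sends $\lambda$ to $y$ within $H'$. In its own copy, $x$ has exactly one neighbour $y'$ with link $\lambda$. If $\mathrm{st}(y)(\lambda^{-1})$ is finite, put $y^\circ=y$. Otherwise take a fresh copy of $\mathfrak A'$, with a centre $y^\circ$ of star $\mathrm{st}(y)$. Choose a neighbour $x'$ of $y^\circ$ in its copy such that $(x',y^\circ)$ has link $\lambda$. Delete the edges $(x,y')$ and $(x',y^\circ)$, and insert $(x,y)$ and $(x',y')$, both with link $\lambda$.

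We do this for all such pairs $x,y$. The deleted edges can be chosen distinct. For those leaving a centre this follows from (S1), and for those entering it from (S2). No edge is of both kinds, because the schema is one-way.

Finally, add a disjoint copy of $\mathfrak A$, in which the constants are interpreted, and call the result $\mathfrak B$. It is finite if $\mathfrak A$ is. The only neighbour counts that have changed were greater than $N$ and are still at least $N$. By Lemma 2.4, the labels are correct and $\mathfrak B\models\varphi\wedge\Delta$. It remains to check $K$ outside the added copy of $\mathfrak A$, which we now disregard.

**Step 2** (Locating short tours). Call a non-empty closed walk *reduced* if it never immediately retraces an edge, even when read cyclically. We claim that a reduced closed walk of length at most $4\ell$ uses only edges of $H'$.

By the girth bound, it cannot consist of old edges alone. Suppose it has both old and inserted edges. A maximal stretch of old edges is then a path within one copy, joining two distinct endpoints of deleted edges. All deleted edges of that copy meet its centre, so these endpoints are also joined by at most two deleted edges. This yields a cycle of length at most $4\ell+2$ in $\mathfrak A'$, which is impossible.

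Hence the walk uses only inserted edges. An inserted edge $(x',y')$ meets no other inserted edge, and so cannot occur. The claim follows.

**Step 3** (Excluding violations). Suppose distinct $a,b$ violate $\mathrm{PFD}[u,v]\in K$. Put
$$a_t=a\cdot u_{\le t},\qquad a'_t=a\cdot v_{\le t},\qquad b_t=b\cdot u_{\le t},\qquad b'_t=b\cdot v_{\le t}.$$
Let $m$ be least with $a_m=b_m$, and $m'$ least with $a'_{m'}=b'_{m'}$. By symmetry, assume $1\le m\le m'$. Let $i\le m$ be greatest such that $a_t=a'_t$ for all $t\le i$, and define $j\le m$ likewise for $b$. By symmetry again, assume $i\le j$.

If $i=m$, then $a_m$ has two distinct $E_{m-1}$-predecessors satisfying $Q_{m-1}$. Since $N\ge2$, so does some element of $\mathfrak A$. Starting points for these two predecessors violate the dependency in $\mathfrak A$. Hence $i<m$, and $Y_i(a_i)$ holds. There are two cases.

*Case $j<m'$.* Consider the closed walk
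$$a_i\to\cdots\to a_m=b_m\leftarrow\cdots\leftarrow b_j=b'_j\to\cdots\to b'_{m'}=a'_{m'}\leftarrow\cdots\leftarrow a'_i=a_i .$$
It retraces no edge where the arrows change direction, by the choice of $i,j,m,m'$. It retraces none elsewhere, because the schema is one-way. (If $j=m$, the second segment is empty and the direction does not change at $a_m$.) The pairs $(a_i,i)$ and $(b_j,j)$ are distinct, since $i<m$, and they form a clash.

*Case $j=m=m'$.* Now $a_m=a'_m$, and this element satisfies $Q_m$. Let $t$ be least such that $a_r=a'_r$ for all $r$ with $t\le r\le m$. Then $t>i$, and $R_t(a_t)$ holds. The closed walk
$$a_i\to\cdots\to a_t=a'_t\leftarrow\cdots\leftarrow a'_i=a_i$$
is reduced, and $(a_i,i)$, $(a_t,t)$ form a clash.

In either case, Step 2 puts the displayed walk inside $H'$. As the schema is one-way, its arrows have the same direction in $H$, and by (S1) they are applications of the same functions. The remaining letters of $u$ and $v$ can be applied in $H$, which has $\ell$ further levels. So the clash occurs in $H$, contradicting (S3). ∎

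## 4. Reduction to Tables

A *table* is a finite set of *rows*. For each word $w$ with $|w|\le\ell$, a row $x$ has a star $\mathrm{st}(x,w)\in\Sigma$ and a *value* $\mathrm{val}(x,w)$. The vector of stars is the *colour* of $x$. Only equalities between values matter, and we consider tables up to renaming.

Write $S\preceq T$ if there is a colour-preserving injection $\iota$ from the rows of $S$ to those of $T$ such that
$$\mathrm{val}(\iota x,w)=\mathrm{val}(\iota y,w')\quad\Longrightarrow\quad \mathrm{val}(x,w)=\mathrm{val}(y,w').$$
That is, $S$ results from $T$ by deleting rows and identifying values. An equality of values should be read as permission for two walks to meet, so larger tables are harder to realize.

A *move* from $S$ consists of:

- a partition of $F$ into blocks;
- for each block $G$, a *successor* table $S_G$, different successors having disjoint rows and values;
- for each $f\in G$, a map $x\mapsto x\cdot f$ from the rows of $S$ to those of $S_G$.

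The *derived values* of the move are $\mathrm{val}^*(x,fw)=\mathrm{val}(x\cdot f,w)$, for $|w|<\ell$. We require the following.

- **(M1)** $\mathrm{st}(x,fw)=\mathrm{st}(x\cdot f,w)$ for $|w|<\ell$. Moreover, (S1) and (S2) hold when each row $x$ is given the star $\mathrm{st}(x,\epsilon)$.
- **(M2)** If $\mathrm{val}^*(x,w)=\mathrm{val}^*(y,w')$, then $\mathrm{val}(x,w)=\mathrm{val}(y,w')$.
- **(M3)** Each visible predicate is constant on the rows of $S$.
- **(M4)** For no $\mathrm{PFD}[u,v]\in K$ are there rows $x,z$ of $S$, indices $i\le j$ and a word $w$ of length $j-i$, with $(x,i)\neq(z,j)$, such that $\mathrm{st}(x,\epsilon)$ contains $Y_i$, $\mathrm{st}(z,w)$ contains $R_j$, and
$$\mathrm{val}^*(x,u_{>i})=\mathrm{val}^*(z,wu_{>j}),\qquad \mathrm{val}^*(x,v_{>i})=\mathrm{val}^*(z,wv_{>j}).$$

**Lemma 4.1.** *If $S\preceq T$, every move from $T$ restricts to a move from $S$ with the same successors. In any move, the successors may be replaced by $\preceq$-larger tables.*

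*Proof.* Compose the maps with the injections. Conditions (M1) and (M3) are preserved, and no new equalities between derived values arise. This gives (M4). It also gives (M2), since in the first assertion equal values in $T$ remain equal in $S$. ∎

A move is *into* a set $D$ if all its successors belong to $D$. Let $D_0$ be the set of all tables, let $D_{n+1}$ be the set of tables having a move into $D_n$, and put $D_\infty=\bigcap_nD_n$. These sets are downward closed, and $D_0\supseteq D_1\supseteq\cdots$.

Membership in $D_n$ is decidable by a primitive recursive search. Indeed, successor rows that are not images may be deleted, which leaves finitely many moves to try.

A table is *initial* if it has exactly two rows, and $\mathrm{st}(x,\epsilon)$ contains $C$ for both. There are finitely many initial tables.

**Lemma 4.2.** *If there is an $n$-confusion whose set of stars is $\Sigma$, then $D_n$ contains an initial table.*

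*Proof.* A finite subset $X$ of the model defines a table with rows $X$, in which $\mathrm{val}(x,w)$ is the element $x\cdot w$ and $\mathrm{st}(x,w)$ is its star. We show by induction that this table lies in $D_n$ whenever the elements of $X$ are pairwise $\approx_n$-equivalent. The case $n=0$ is trivial.

Let $n>0$. Join $f,g\in F$ if $x\cdot f=x\cdot g$ for some $x\in X$, and take the connected components as blocks. Let $S_G$ be a copy of the table of $X_G=\bigcup_{f\in G}X\cdot f$. Each $X\cdot f$ lies in a single $\approx_{n-1}$-class, and $X\cdot f$ meets $X\cdot g$ when $f$ and $g$ are joined. So $X_G$ lies in a single $\approx_{n-1}$-class, and $S_G\in D_{n-1}$.

The functions of the model satisfy (M1) and (M3). Equal derived values are equal elements of the model. This gives (M2) and, by Lemma 2.3, (M4). ∎

**Lemma 4.3.** *If $D_{n+\ell}$ contains an initial table, there is an $n$-confusion.*

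*Proof.* We show that each $S\in D_r$ has a skeleton of depth $r$, whose roots are the rows of $S$, such that:

1. $\mathrm{st}(x\cdot w)=\mathrm{st}(x,w)$ for roots $x$ and $|w|\le\min(r,\ell)$;
2. for such roots and words, $x\cdot w=y\cdot w'$ implies $\mathrm{val}(x,w)=\mathrm{val}(y,w')$;
3. all roots agree on all visible words of length at most $r$.

The result then follows from Lemma 3.1.

For $r=0$, take the rows alone. For $r>0$, take a move into $D_{r-1}$ and disjoint skeletons $H_G$ for its successors. Attach the rows of $S$ as new roots, using the maps of the move, and discard the elements unreachable from them. Then (S1), (S2), (1) and (3) follow from (M1), (M3) and the inductive hypothesis.

Suppose $x\cdot fw=y\cdot gw'$, with both words of length at most $\min(r,\ell)$. Then $f$ and $g$ lie in the same block, and the inductive hypothesis gives
$$\mathrm{val}^*(x,fw)=\mathrm{val}^*(y,gw').\tag{4.1}$$
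So (M2) gives (2), the case of empty words being trivial.

Finally, consider a clash $(x,i)$, $(y,j)$. The level of $y$ exceeds that of $x$ by $j-i$. If $x$ is not a root, then $x$ and $y$ lie in the same $H_G$, since they have a common descendant. This contradicts (S3) for $H_G$. If $x$ is a root, write $y=z\cdot w$ with $z$ a root. Then (1) and (4.1) contradict (M4). ∎

There are only finitely many realizable sets and initial tables, so Lemmas 2.2, 4.2 and 4.3 combine as follows.

**Lemma 4.4.** *A one-way schema has no identifier if and only if, for some realizable $\Sigma$, the set $D_\infty$ contains an initial table.*

## 5. Decompositions of Sets of Tables

A *pattern* is a table $P$ in which some rows are marked *repeatable* and some values *private*. Each private value must occur in just one row, which must be repeatable. The table $P^k$ is obtained by replacing each repeatable row by $k$ copies, with the private values renamed afresh in each copy. Put
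$${\downarrow}P=\{S: S\preceq P^k\text{ for some }k\}.$$

We show that patterns describe all downward closed sets of tables. The proof adapts the sunflower argument of Erdős and Rado [4]. Related orders on graphs are studied by Huczynska and Ruškuc [9]. The use of such descriptions as invariants comes from the theory of well-structured transition systems [7, 8].

**Lemma 5.1.** *Every infinite sequence of tables has an infinite subsequence $(S_n)$ for which there is a pattern $P$ such that every $S_n$ lies in ${\downarrow}P$, and, for each $k$, $P^k\preceq S_n$ for all large $n$.*

*Proof.* A *template* is a row whose values are symbols, each either a parameter or a variable. Its *rank* is the number of its distinct variables. A *description* of a sequence $(S_n)$ consists of a finite list of templates and, for each $n$:

- an assignment of values to the parameters;
- an allocation of each row of $S_n$ to a template of the same colour, from which that row arises by substituting values for the variables.

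Every sequence has a description, with one template for each colour. Among all descriptions of infinite subsequences, choose one whose multiset of ranks is minimal in the multiset ordering, which is well-founded. By passing to a subsequence and merging parameters, we may assume that distinct parameters always receive distinct values.

Call a set of rows allocated to a template $\tau$ *free* if the values substituted for variables are distinct from one another, within and across rows, and distinct from the values of the parameters. Let $r_n(\tau)$ be the greatest size of a free set in $S_n$. For rank $0$, this is just the number of rows allocated to $\tau$. Passing to a subsequence, we may assume that each $r_n(\tau)$ is constant or tends to infinity.

Suppose $\tau$ has positive rank and $r_n(\tau)$ is constant. Introduce new parameters for the values substituted in a largest free set. By maximality, every row allocated to $\tau$ either gives two variables the same value, or gives some variable the value of a parameter. So $\tau$ can be replaced by finitely many templates of smaller rank, contradicting minimality.

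Form $P$ as follows. If $r_n(\tau)\to\infty$, include $\tau$ as a repeatable row, with its variables renamed apart and made private. Otherwise $\tau$ has rank $0$, and we include $r_n(\tau)$ non-repeatable copies of it.

The allocation shows that $S_n\preceq P^k$ once $k$ is at least the number of rows of $S_n$. Conversely, fix $k$ and take $n$ large. For each repeatable $\tau$ in turn, choose $k$ rows from a largest free set, avoiding the values already substituted for variables. This is possible because each such value excludes at most one row of the free set. Together with the rows allocated to the other templates, the chosen rows form a copy of $P^k$. ∎

**Lemma 5.2.** *Every descending sequence of downward closed sets of tables is eventually constant. Every downward closed set is a finite union of sets ${\downarrow}P$.*

*Proof.* By Lemma 5.1, every infinite sequence of tables has terms $S_i\preceq S_j$ with $i<j$. Given a strictly descending sequence of downward closed sets, choosing one table from each successive difference would contradict this.

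Now let $D$ be downward closed, and enumerate the patterns $P_1,P_2,\dots$ with ${\downarrow}P_i\subseteq D$. If no finite number of them covers $D$, choose $S_n\in D\setminus\bigcup_{i\le n}{\downarrow}P_i$ for each $n$. The pattern given by Lemma 5.1 satisfies ${\downarrow}P\subseteq D$, so it is some $P_i$. Yet ${\downarrow}P$ contains $S_n$ for infinitely many $n$, a contradiction. ∎

The next lemma reduces the existence of moves from all the tables of a pattern to a single test.

**Lemma 5.3.** *Let $D$ be a union of sets ${\downarrow}P'$, each $P'$ having at most $m$ rows, and put*
$$k_0=N(m+|F|)^{|F|}+1.$$
*For any pattern $P$, if $P^{k_0}$ has a move into $D$, then so does every table in ${\downarrow}P$.*

*Proof.* By Lemma 4.1, it suffices to treat $P^k$ for $k>k_0$. We may also assume that each successor in the given move has the form $P_G^r$, where $P_G$ is one of the patterns defining $D$ and $r$ is as large as we please.

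Call a successor row *shared* if it is non-repeatable or is the image of a visible predicate. For each row $x$ of $P^{k_0}$ and each unshared row $z$ among its images, redirect all the maps taking $x$ to $z$ to one fresh copy of $z$, used by $x$ alone. This preserves (M1) and (M3), and creates no equality between derived values. So we still have a move.

The *behaviour* of $x$ records, for each $f$, the row $x\cdot f$ if it is shared, and otherwise the row of $P_G$ of which $x\cdot f$ is a copy. There are at most $(m+|F|)^{|F|}$ behaviours. Hence each repeatable row of $P$ has $N+1$ copies with a common behaviour. Extend the move to $P^k$ by giving the additional copies that behaviour, with fresh unshared images. Two images of an additional copy are to coincide exactly when they do for the copies it imitates.

Condition (M3) persists, and in (M1) only (S2) at shared rows needs attention. If a new row sends $\lambda$ to a shared row, then $N+1$ rows already did so. The relevant count is therefore $\infty$.

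Each instance of (M2) or (M4) involves at most two rows of $P^k$. The equalities among their values, and among their derived values, depend only on their origins in $P$, their behaviours, and whether they are the same row. Since $N+1\ge2$, every such combination already occurs in $P^{k_0}$. So (M2) and (M4) persist too. ∎

## 6. Complexity of Identifiability: Upper Bounds

**Theorem 6.1.** *Identifiability and finite identifiability are decidable for one-way schemas, with a database and unary and binary dependencies allowed. When an identifier exists, one can be computed.*

*Proof.* For each realizable $\Sigma$, run two searches in parallel.

The first looks for an $n$ such that $D_n$ contains no initial table. It succeeds exactly when $D_\infty$ contains none.

The second looks for a finite set $\mathcal P$ of patterns such that $D=\bigcup_{P\in\mathcal P}{\downarrow}P$ contains an initial table, and $P^{k_0}$ has a move into $D$ for every $P\in\mathcal P$. Here $k_0$ is given by Lemma 5.3. Both conditions are decidable. To test $S\in{\downarrow}P$, it suffices to take $k$ to be the number of rows of $S$, and successors may be restricted to the rows that are images.

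If the second search succeeds, then every table in $D$ has a move into $D$, by Lemma 5.3. By induction $D\subseteq D_n$ for all $n$, so $D_\infty$ contains an initial table. Conversely, Lemma 5.2 gives $D_\infty=D_n=D_{n+1}$ for some $n$, so every table in $D_\infty$ has a move into $D_\infty$. The same lemma describes $D_\infty$ by finitely many patterns. Hence the second search succeeds whenever $D_\infty$ contains an initial table.

Exactly one search therefore halts for each $\Sigma$, and Lemma 4.4 gives the answer. If it is always the first, let $n$ be the largest number found (or $0$ if no set is realizable). By Lemma 4.2, the visible words of length at most $n$ form an identifier. ∎

Let $F_\omega$ be the Ackermann function of the fast-growing hierarchy. The class *Ackermann* consists of the problems decidable in time $F_\omega(\pi(n))$ for some primitive recursive $\pi$ [14]. We use the following length bound [6; 14, Sections 3.2 and 4]. For each increasing primitive recursive $g$ there is a primitive recursive $\pi$ such that any sequence $x_0,x_1,\dots$ in $\mathbb N^d$, with $\|x_n\|_\infty\le g^n(t)$ and $x_i\not\le x_j$ for $i<j$, has length at most $F_\omega(\pi(d+t))$.

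**Theorem 6.2.** *For one-way schemas whose dependencies are unary, identifiability and finite identifiability are in Ackermann.*

*Proof.* When $u=v$, no element satisfies $Y_i$, so (M4) is vacuous. Call a table *flat* if all its values are equal. Flat tables correspond to vectors in $\mathbb N^d$, where the number $d$ of colours is elementary, and $\preceq$ becomes the componentwise order. Let $Z_n$ be the set of flat tables in $D_n$.

Flattening a table keeps it in $D_n$, so only flat initial tables need be tested. For a move from a flat table, (M2) is trivial, and the successors may be flattened. Hence $Z_{n+1}$ consists of the flat tables having a move into $Z_n$.

Call $Z\subseteq\mathbb N^d$ *$t$-bounded* if membership in $Z$ is unaffected by truncating all coordinates at $t$. For $t\ge1$, a downward closed, $t$-bounded set is described by flat patterns with at most $dt$ rows. To see this, take its truncated vectors, and represent each coordinate equal to $t$ by a repeatable row without private values.

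Put $t_0=\max(d,N,|F|)$ and $g(t)=t(t^2+t)^t+1$. By Lemma 5.3, if $Z_n$ is $t$-bounded with $t\ge t_0$, then $Z_{n+1}$ is $g(t)$-bounded. Since $Z_0=\mathbb N^d$, each $Z_n$ is $g^n(t_0)$-bounded.

Until the sequence stabilizes, we can therefore choose $x_n\in Z_n\setminus Z_{n+1}$ with $\|x_n\|_\infty\le g^{n+1}(t_0)$. Downward closure gives $x_i\not\le x_j$ for $i<j$. By the length bound, stabilization occurs by some stage $r$ that is $F_\omega$ of a primitive recursive function of the input size. Testing the initial tables for membership in $D_r$ takes time primitive recursive in $r$ and the input, which stays within Ackermann [14]. ∎

**Theorem 6.3.** *For simple schemas, with a database and unary and binary dependencies allowed, identifiability and finite identifiability are decidable in elementary time.*

*Proof.* Here $\lambda_f(s)\ne\lambda_g(s)$ whenever $f\ne g$. Any move may thus be refined so that its blocks are singletons: give each $f$ its own copy of its successor, restricted to the image of $f$. Tables with at most two rows then have successors with at most two rows. There are elementarily many such tables, so the restriction of $D_\infty$ to them is computable in elementary time. Apply Lemma 4.4. ∎

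## 7. Complexity of Identifiability: Lower Bounds

In both reductions, $\Delta=K=\emptyset$ and $V=\{p\}$. All elements of an $\approx$-class have the same $p$-value, and we use that common value to pass information between them. We employ unary predicates $A$, $B$ and $M$, and call $x$ *paired* if $x\cdot p$ has a $p$-predecessor in $A$ and one in $B$. Both sentences include the following conjunct.

- **(L)** Every element of $C$ is in $A$ or $B$. Every element has at most one $p$-predecessor in $A$, and at most one in $B$.

Thus, of two distinct $\approx$-equivalent elements of $C$, one is in $A$ and the other in $B$. All conditions below are universally quantified, and are expressible in $\mathcal{GC}^2$ as in Section 2.1.

When building a model, we add three elements $z_0,z_1,z_2$ that satisfy no unary predicate. Every function sends $z_i$ to $z_{i+1\bmod3}$. Any function value left unspecified is $z_0$.

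### 7.1. One-way schemas

A *reset machine* has finitely many states and counters, and transitions $t=(q,\mathit{op},q')$. The operation increments a counter, decrements a positive counter, or resets a counter to zero. Runs start in state $q_0$ with all counters zero. It is Ackermann-hard to decide whether a given state $q_{\mathrm{fin}}$ is reachable; this is coverability for reset Petri nets [15, 14].

Take key predicates $p$, and $f_t,g_t$ for each transition $t$. Take a unary predicate for each state, and a unary predicate $T_k$ for each counter $k$, whose elements we call *tokens*. Say that $t=(q,\mathit{op},q')$ is *enabled* at $x$ if $x$ is paired, $q(x\cdot p)$ holds and, when $t$ decrements $k$, $x\cdot p$ has a $p$-predecessor in $T_k$. Let $\varphi$ consist of (L), the one-way conjuncts, and the following.

- **(R1)** If $C(x)$, then $q_0(x\cdot p)$. If $x$ is paired, then $\neg q_{\mathrm{fin}}(x\cdot p)$.
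- **(R2)** Every element has at most one $p$-predecessor in $T_k\cap M$. Every token has at most one $f_t$-predecessor.
- **(R3)** If $t=(q,\mathit{op},q')$ is enabled at $x$, then $q'(x\cdot f_tp)$ holds, and $x\cdot f_t$ inherits from $x$ membership in $A$ and in $B$. It also inherits membership in $T_k$, unless $t$ resets $k$, or $t$ decrements $k$ and $M(x)$ holds.
- **(R4)** Suppose $t$ is enabled at $x$ and increments $k$. If $A(x)$, then $x\cdot g_t$ is in $T_k$ and has no $f_t$-predecessor. If $B(x)$, then $x\cdot g_t=x\cdot f_t$.

**Lemma 7.1.** *This schema has an identifier if and only if $q_{\mathrm{fin}}$ is reachable.*

*Proof.* Suppose there is no identifier, and take a model with $a\approx b$ as in Lemma 2.2(3). We claim that for every reachable configuration $(q,\bar c)$ there is an $\approx$-class $X$ that meets $A$ and $B$, contains at least $c_k$ elements of each $T_k$, and has its $p$-value in $q$. Initially, the class of $a$ serves.

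Suppose $t$ can be performed in $(q,\bar c)$. Then $t$ is enabled throughout $X$. Let $X'$ be the class containing $X\cdot f_t$. By (R3), it meets $A$ and $B$ and carries the new state. By (R2) and (R3), the tokens of counters that are not reset pass injectively into $X'$, except that a decremented counter may lose one.

If $t$ increments $k$, choose $a'\in A\cap X$ and $b'\in B\cap X$. Then
$$a'\cdot g_t\approx b'\cdot g_t=b'\cdot f_t\in X'.$$
By (R4), $a'\cdot g_t$ is an additional element of $T_k\cap X'$. This proves the claim. By (R1), $q_{\mathrm{fin}}$ is unreachable.

Conversely, suppose $q_{\mathrm{fin}}$ is unreachable, and let $n\ge1$. We build a finite $n$-confusion. For each run $\rho$ of length at most $n$, ending in $(q,\bar c)$, take a set $X_\rho$ consisting of distinct elements $a_\rho\in A$, $b_\rho\in B$, and $c_k$ tokens for each $k$. Put one token of each non-zero counter into $M$. If $|\rho|<n$, let $p$ send all of $X_\rho$ to one new element. If $|\rho|=n$, give each member of $X_\rho$ its own new $p$-value. These new elements satisfy $q$. Put $C=\{a_\epsilon,b_\epsilon\}$.

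Whenever $\rho t$ is one of these runs, let $f_t$ send $b_\rho$ to $b_{\rho t}$, the tokens that (R3) preserves injectively to tokens of the same counter in $X_{\rho t}$, and the rest of $X_\rho$ to $a_{\rho t}$. If $t$ is an increment, one token of $X_{\rho t}$ is left over. In that case, let $g_t$ send $a_\rho$ to it and agree with $f_t$ on the rest of $X_\rho$.

The paired elements are those of the $X_\rho$ with $|\rho|<n$, and $t$ is enabled there exactly when $\rho t$ is a run. So (L) and (R1)–(R4) hold. The only directed cycle is on $z_0,z_1,z_2$, so the one-way conjuncts hold too. For $|w|<n$, the elements $a_\epsilon\cdot w$ and $b_\epsilon\cdot w$ are equal or lie in a common $X_\rho$ with $|\rho|=|w|$. Hence $a_\epsilon\approx_nb_\epsilon$. ∎

**Theorem 7.2.** *Identifiability and finite identifiability for one-way schemas are Ackermann-hard, even with no database, no dependencies and one visible predicate. They are Ackermann-complete for one-way schemas with unary dependencies. No primitive recursive function of the size of a one-way schema bounds the length of the paths needed in an identifier.*

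*Proof.* The first two assertions follow from Lemma 7.1 and Theorem 6.2. By Lemma 2.2(2), a primitive recursive bound would give a primitive recursive decision procedure, which no Ackermann-hard problem has. ∎

### 7.2. Arbitrary schemas

The preceding reduction bounds the number of tokens only from below. If functions may lead back, every token can be traced to the step that created it, and the counters become exact.

Take a deterministic two-counter machine whose transitions increment a counter, decrement a positive counter, or verify that a counter is zero. It starts in $q_0$ with both counters zero. The halting problem for such machines is complete for the recursively enumerable sets [11].

We use key predicates $e,f,h,p$, a unary predicate for each state, and unary predicates $I_k,O_k$ for $k=1,2$. The last two mark the tokens of counter $k$ going into and out of a step. Let $\mathrm{zero}_k(x)$ say that $x\cdot p$ has no $p$-predecessor in $I_k$. Let $\varphi$ consist of (L) and the following.

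- **(U1)** Every element satisfies at most one state, and has at most one $p$-predecessor in $M$.
- **(U2)** If $C(x)$, then $q_0(x)$, $\mathrm{zero}_1(x)$ and $\mathrm{zero}_2(x)$.
- **(U3)** If $O_k(x)$, then $I_k(x\cdot f)$ and $x\cdot fh=x$. If $I_k(x)$, then $O_k(x\cdot h)$ and $x\cdot hf=x$.
- **(U4)** Outside $M$, the predicates $I_k$ and $O_k$ coincide.
- **(U5)** If $x\in B$ is paired, then $B(x\cdot f)$ and $x\cdot fh=x\cdot eh=x$.
- **(U6)** If $x\in A$ is paired, then $A(x\cdot f)$ and $M(x\cdot eh)$. Moreover, there is a transition $(q,\mathit{op},q')$ with $q(x)$ and $q'(x\cdot f)$ such that, among $I_1,I_2,O_1,O_2$, the element $x\cdot eh$ satisfies:
  - exactly $O_k$, if $\mathit{op}$ increments $k$;
  - exactly $I_k$, if $\mathit{op}$ decrements $k$;
  - none, if $\mathit{op}$ tests $k$ for zero, in which case $\mathrm{zero}_k(x)$ also holds.

**Lemma 7.3.** *This schema has an identifier if and only if the machine halts.*

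*Proof.* Suppose there is no identifier. Take $a\approx b$ as in Lemma 2.2(3), with $a\in A$ and $b\in B$. Put $a_m=a\cdot f^m$ and $b_m=b\cdot f^m$, and let $X_m$ be their common $\approx$-class. By induction, $a_m\in A$, $b_m\in B$, and both are paired.

Since $b_{m+1}\cdot h=b_m$, the function $h$ maps $X_{m+1}$ into $X_m$. By (U3), $f$ is therefore a bijection from $O_k\cap X_m$ to $I_k\cap X_{m+1}$. Furthermore,
$$d_m:=a_m\cdot eh\approx b_m\cdot eh=b_m.$$
So, by (U6) and (U1), $d_m$ is the unique element of $M\cap X_m$.

Put $c_k(m)=|I_k\cap X_m|$. By (U2), $c_k(0)=0$. By (U4), $c_k(m+1)$ is obtained from $c_k(m)$ by adding one if $O_k(d_m)$ and subtracting one if $I_k(d_m)$. This is the effect of the transition given by (U6) at $a_m$. If that transition decrements $k$, then $d_m$ witnesses $c_k(m)>0$. If it tests $k$ for zero, then $c_k(m)=0$. Consecutive states match by (U1). So the machine runs forever.

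Conversely, suppose it runs forever, with counter values $c_k(m)$ before step $m$. We build a finite $n$-confusion for each $n\ge1$. For $m\le n$, let $X_m$ contain distinct elements $a_m\in A$ and $b_m\in B$, both satisfying the $m$th state, and $c_k(m)$ further elements of $I_k$ for each $k$. Put $C=\{a_0,b_0\}$.

For $m<n$, choose $d_m\in X_m$ to be one of the $I_k$-elements if step $m$ decrements $k$, and an additional element otherwise. Make $d_m$ the only element of $M\cap X_m$, and put it into $O_k$ just when step $m$ increments $k$. Put all other $I_k$-elements of $X_m$ into $O_k$. In $X_n$, put every $I_k$-element into $M$, and nothing into $O_k$.

For $m<n$, add elements $\alpha_m,\beta_m$, and define the functions as follows.

- $f$ sends $a_m$ to $a_{m+1}$, maps $O_k\cap X_m$ bijectively to $I_k\cap X_{m+1}$, and sends the rest of $X_m$ to $b_{m+1}$.
- $h$ inverts these bijections, and sends the rest of $X_{m+1}$ to $b_m$. It sends $\alpha_m$ to $d_m$ and $\beta_m$ to $b_m$.
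- $e$ sends $a_m$ to $\alpha_m$, and the rest of $X_m$ to $\beta_m$.
- $p$ sends all of $X_m$ to one new element.

Give each member of $X_n$ its own new $p$-value. The paired elements are then those of the $X_m$ with $m<n$, and (L) and (U1)–(U6) hold by construction. For $|w|<n$, the elements $a_0\cdot w$ and $b_0\cdot w$ are equal, or lie together in some $X_m$ or $\{\alpha_m,\beta_m\}$ with $m\le|w|$. Since $p$ is constant on each of these sets, $a_0\approx_nb_0$. ∎

**Theorem 7.4.** *Identifiability and finite identifiability for arbitrary schemas are complete for the recursively enumerable sets. Hardness holds with no database, no dependencies, and four key predicates of which one is visible.*

*Proof.* Membership follows from Lemma 2.2, and hardness from Lemma 7.3. ∎
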